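\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Mopt}{\mathcal{M}_{opt}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\err}{\|\widehat Z-\bar Z\|_1}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{The sharp signal-to-noise threshold of a Semi-Definite Program for clustering from an affinity matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much signal the Semi-Definite Program of Gu\'edon and Vershynin needs in order to recover $K$ Gaussian clusters from a Lipschitz affinity matrix. Chr\'etien, Dombry and Faivre bounded its error by a multiple of $1/s$, where $s$ is the normalized gap between the expected affinities within and across clusters. We show that the relative error is at most $\varepsilon$ once $s$ exceeds an explicit threshold of order $\sqrt{\log(K/\varepsilon)}$, for any dimension, covariances and cluster proportions. The threshold has three regimes. For small $\varepsilon$ and clusters that are not very small, matching examples show that it is exact up to an additive universal constant, for every $K$. When $\log K=o(s^2)$ and the cluster sizes grow, the error is at most $\exp(-(1-o(1))s^2/8)$, and no estimator has a better worst-case exponent. Exact recovery and the associated spectral embedding are also covered.
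\end{abstract}

\section{Introduction}

\subsection{Motivations}

Many clustering procedures see the data only through a matrix of pairwise affinities. One way to use such a matrix is to estimate the cluster matrix $\bar Z$, whose entry $(i,j)$ is one if $i$ and $j$ are in the same cluster and zero otherwise. The leading eigenvectors of the estimate then give a low dimensional embedding of the data.

Chr\'etien, Dombry and Faivre \cite{CDF} proposed to do this with the Semi-Definite Program (SDP) that Gu\'edon and Vershynin \cite{GV} had designed for community detection. Their main theorem is very general: it holds for any Lipschitz affinity function, any dimension and any covariance matrices. However, the error bound decays only like $1/s$, where $s$ is the signal-to-noise ratio defined in \eqref{eq:s} below. With $K$ clusters of equal size and spread, it requires $s\gtrsim K/\varepsilon$ for a relative error $\varepsilon$, and it never gives exact recovery. Our goal is to find the true requirement on $s$ for the same program.

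\subsection{Recent advances in clustering}

Fei and Chen \cite{FC17} showed that, in the stochastic block model, the polynomial rates given by Grothendieck's inequality can be replaced by exponential ones. They obtained the optimal exponent for two balanced communities in \cite{FC19}. Guo, Fang and Lu \cite{GFL} study error exponents for logarithmically many balanced communities. These works use the independence of the edges, which has no analogue for an affinity matrix.

For mixtures, most results concern relaxations of $K$-means such as that of Peng and Wei \cite{PW}. Let $\Delta$ be the minimal distance between the means, $\sigma^2$ the largest directional variance and $m$ the smallest cluster size. Fei and Chen \cite{FC18} and Giraud and Verzelen \cite{GiV} proved exponential rates with unspecified constants. X.~Chen and Yang \cite{CY21} found the cutoff for exact recovery. Very recently, J.~Chen and Yang \cite{CY26} obtained the sharp error exponent for isotropic mixtures with comparable separations, in every dimension, and exact recovery at the cutoff when $n/m\le c\log n$. The assumptions of all these results force $\Delta^2/\sigma^2\gtrsim n/m\ge K$. Sharp exponents are also known for spectral and iterative methods \cite{LZZ,Nd}.

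Less is known for nonlinear affinities. Yan and Sarkar \cite{YS} and Vankadara and Ghoshdastidar \cite{VG} analyse kernel SDPs in high dimensional regimes. Amini and Razaee \cite{AR} prove dimension-free concentration for general Lipschitz kernels and deduce polynomial error bounds for spectral clustering. After \cite{CDF}, the work closest to ours is that of Srivastava, Sarkar and Hanasusanto \cite{SSH}. They consider a penalized form of the program and its linear relaxation, with the Gaussian affinity. They obtain an error that is exponentially small in $\Delta^2/\sigma^2$, without identifying the optimal exponent.

\subsection{More on the Gaussian Cluster Model}

The set $\{1,\dots,n\}$ is split into clusters $\CC_1,\dots,\CC_K$ of sizes $n_1,\dots,n_K$, with $2\le K<n$. We write $k_i$ for the cluster of $i$ and $m=\min_k n_k$. The observations are
\begin{equation}\label{eq:model}
x_i=\mu_{k_i}+\Sigma_{k_i}^{1/2}y_i\in\RR^d,\qquad 1\le i\le n,
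\end{equation}
where $y_1,\dots,y_n$ are independent standard Gaussian vectors. The covariance matrices may be singular. We denote by $\rho(\Sigma_k)$ the largest eigenvalue of $\Sigma_k$ and put $\sigma^2=\max_k\rho(\Sigma_k)>0$. The ordered pairs of distinct indices are divided into
\[
\In=\{(i,j): i\ne j,\ k_i=k_j\},\qquad \Out=\{(i,j): k_i\ne k_j\}.
\]
The standard normal density and upper tail are denoted by $\varphi$ and $\bar\Phi$.

\subsection{Our contribution}

Firstly, we give an explicit non asymptotic threshold on $s$ above which the SDP has relative error at most $\varepsilon$, or is exact (Theorem~\ref{thm:upper}). It grows like $\sqrt{\log K}$ and involves neither the dimension nor the cluster proportions. Secondly, we prove that this threshold is optimal up to an additive constant, uniformly in $K$ and small $\varepsilon$ (Theorem~\ref{thm:lower}). Thirdly, we show that with the usual Gaussian affinity the SDP attains the Bayes exponent $\Delta^2/(8\sigma^2)$ when $d+\log K=o(\Delta^2/\sigma^2)$ and $m\to\infty$ (Corollary~\ref{cor:bayes}). In this range of dimensions, the linear dependence on $K$ in \cite{FC18,GiV,CY26} becomes logarithmic. For $d\gg\Delta^2/\sigma^2$ and few clusters, the bounds of \cite{GiV,CY26} for relaxed $K$-means remain better than ours.

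\subsection{Structure of the paper}

Section~\ref{sec:main} states the main results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:explicit} treats decreasing affinity functions, and Section~\ref{sec:embed} the spectral embedding. The standard tools are recalled in the Appendix.

\section{Main results}\label{sec:main}

\subsection{The Semi-Definite Program for Gaussian clusters}

An \emph{$\ell$-Lipschitz affinity} is a symmetric function $a:\RR^d\times\RR^d\to[0,1]$ that is $\ell$-Lipschitz in each variable, as in \cite{AR}. It is \emph{radial} if $a(x,x')=f(\|x-x'\|_2)$ with $f$ an $\ell$-Lipschitz function. The radial case is the one considered in \cite{CDF}. We set $A_{ij}=a(x_i,x_j)$, $\bar A=\EE A$ and
\begin{equation}\label{eq:s}
p=\min_{\In}\bar A_{ij},\qquad q=\max_{\Out}\bar A_{ij},\qquad s=\frac{p-q}{\ell\sigma}.
\end{equation}
Let $\|\cdot\|_1$ be the entrywise $\ell^1$ norm and $\lambda_0=\|\bar Z\|_1=\sum_kn_k^2$. Note that $n^2\le K\lambda_0$. The program is
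\begin{equation}\label{eq:SDP}
\text{maximize }\langle A,Z\rangle\quad\text{subject to}\quad Z\in\Mopt,
\end{equation}
where $\Mopt$ is the set of symmetric matrices such that
\[
Z\succeq0,\qquad Z\ge0,\qquad \mathrm{diag}(Z)=1_n,\qquad \langle Z,1_{n\times n}\rangle=\lambda_0 .
\]
As in \cite[Theorem 1]{CDF}, the value $\lambda_0$ is assumed known. We denote by $\widehat Z$ a solution of \eqref{eq:SDP}. All our bounds hold simultaneously for all solutions.

Let $\bar\sigma^2=n^{-1}\sum_kn_k\rho(\Sigma_k)$ and $\bar s=(p-q)/(\ell\bar\sigma)$. For $p>q$, the bound on $\err$ in \cite[Theorem 1]{CDF} reads
\begin{equation}\label{eq:CDF}
\PP\left(\frac{\err}{n^2}>\frac{8\sqrt{2\log2}\,K_G}{\bar s}+t\right)\le2\exp\left(-\frac{n\bar s^2t^2}{512K_G^2}\right),\qquad t>0,
\end{equation}
where $K_G$ is Grothendieck's constant.

\subsection{The sharp threshold}

For $\varepsilon\in(0,1]$, define $S(\varepsilon,K)=U+V$, where
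\begin{equation}\label{eq:UV}
U=\sqrt{2\log(1/\varepsilon)},\qquad
V=\begin{cases}
\sqrt{4\log(K/\varepsilon)}&\text{if }K^{-1}\le\varepsilon\le1,\\
\sqrt{8\log K}&\text{if }K^{-3}\le\varepsilon\le K^{-1},\\
\sqrt{2\log(K/\varepsilon)}&\text{if }\varepsilon\le K^{-3}.
\end{cases}
\end{equation}
In all three cases,
\begin{equation}\label{eq:Vbounds}
U^2+2\log K\le V^2\le U^2+8\log K.
\end{equation}

\begin{theorem}\label{thm:upper}
Consider the model \eqref{eq:model} with an $\ell$-Lipschitz affinity. Let $\varepsilon\in(0,1]$ and $z\ge0$, and assume that
\begin{equation}\label{eq:cond}
s\ \ge\ \Big(1+\frac2m\Big)\big(S(\varepsilon,K)+3z\big)+20 .
\end{equation}
Then:
\begin{itemize}
\item[(i)] $\PP\big(\err>\varepsilon\lambda_0\big)\le2e^{-z^2/2}$;
\item[(ii)] $\PP\big(\err>\varepsilon\lambda_0+tn^2\big)\le e^{-nt^2/8}+e^{-m/(8K)}$ for all $t>0$;
\item[(iii)] if $\varepsilon=1/n$, then $\bar Z$ is the unique solution with probability at least $1-2e^{-z^2/2}$.
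\end{itemize}
\end{theorem}

None of the three regimes in \eqref{eq:UV} is an artefact of the proof.

\begin{theorem}\label{thm:lower}
Let $K,m\ge2$, $n=Km$ and $1/n\le\varepsilon\le e^{-50}$. There are a model \eqref{eq:model} with $K$ clusters of size $m$ and a Lipschitz affinity such that
\[
s\ge S(\varepsilon,K)-13\qquad\text{and}\qquad\PP\big(\err>\varepsilon\lambda_0\big)\ge\frac34 .
\]
If $\varepsilon\le K^{-3}$, the affinity can be chosen radial. If $\varepsilon>K^{-3}$, the same failure occurs for a radial affinity with $s\ge U+V/\sqrt2-13$.
\end{theorem}

Take $z=2$ and $m\ge S(\varepsilon,K)+6$. In the range of Theorem~\ref{thm:lower}, the smallest signal-to-noise ratio that guarantees relative error $\varepsilon$ with probability $1/2$ then lies between
\[
S(\varepsilon,K)-13\qquad\text{and}\qquad S(\varepsilon,K)+28 .
\]
The same holds for exact recovery, with threshold
\[
S(1/n,K)=\sqrt{2\log n}+\sqrt{\max\{2\log(nK),\,8\log K\}},
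\]
whose form changes at $K=n^{1/3}$. In our examples, the failure for $\varepsilon\le K^{-3}$ is caused by single points that resemble another cluster. For larger $\varepsilon$, it is caused by mildly atypical points from many clusters that can be gathered into a spurious one.

\begin{corollary}\label{cor:exp}
\begin{itemize}
\item[(i)] Fix $K$, the means, the covariances and the affinity, with $s>20+\sqrt{28\log K}$. If $n\to\infty$ and $m/\log n\to\infty$, then almost surely
\[
\limsup\ \lambda_0^{-1}\err\le\sqrt K\,e^{-(s-20)^2/8}.
\]
\item[(ii)] Along any sequence of models with $m\to\infty$ and $s/\sqrt{\log K}\to\infty$, we have $\lambda_0^{-1}\err\le e^{-(1-o(1))s^2/8}$ with probability tending to one.
\end{itemize}
\end{corollary}

The constant $1/8$ cannot be improved by changing the estimator.

\begin{proposition}\label{prop:info}
Let $d=1$, $\Delta\ge2$, $\mu_k=k\Delta$, $\Sigma_k=1$ and $f(h)=(1-h/\Delta)_+$. Then $s\ge\Delta-2$. If the labels are uniformly distributed subject to $n_1=\dots=n_K=m$, every estimator $\widetilde Z$ based on $x_1,\dots,x_n$ satisfies
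\[
\liminf_{m\to\infty}\ \lambda_0^{-1}\,\EE\|\widetilde Z-\bar Z\|_1\ge\bar\Phi(s/2+1).
\]
\end{proposition}

Theorem~\ref{thm:upper} uses the largest variance, whereas \eqref{eq:CDF} uses the average one. The following elementary bound improves \eqref{eq:CDF} in its own parametrization, whenever \eqref{eq:CDF} says more than the trivial bound $\err\le n^2$.

\begin{proposition}\label{prop:avg}
If $p>q$, then $\PP\big(n^{-2}\err>8/\bar s^2+t\big)\le\exp(-n\bar s^2t^2/128)$ for all $t>0$.
\end{proposition}

An entry of $A$ depends on two observations, so its variance can reach $2\ell^2\sigma^2$. Treating the entries one at a time therefore leads only to the exponent $s^2/16$. We use the constraint $Z\succeq0$ to replace entries by averages along rows, in which essentially one observation fluctuates.

Call a symmetric array $(\xi_{ij})$ \emph{standard} if $\xi_{ii}=0$ and, for $i\neq j$, $\xi_{ij}$ is a centred function of $y=(y_1,\dots,y_n)$ such that
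\begin{equation}\label{eq:standard}
|\xi_{ij}(y)-\xi_{ij}(y')|\le\eta_i+\eta_j,\qquad\text{where }\eta_i=\|y_i-y_i'\|_2 .
\end{equation}
The concentration inequality that we need is the following.

\begin{proposition}\label{prop:row}
Let $(\xi_{ij})$ be a standard array and $u\ge0$. For $1\le i\le n$ and $1\le l\le K$, put
\[
b_{il}(u)=\frac1{n_l}\sum_{j\in\CC_l}(\xi_{ij}-u)_+,\qquad
T_{il}(u)=\Big(b_{il}(u)-\sqrt2-\frac u{2m}\Big)_+ .
\]
Then $\PP(T_{il}(u)>0)\le\frac12e^{-u^2/2}$ and $\EE\,T_{il}(u)\le0.6\,e^{-u^2/2}$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:row}}

Each $\xi_{ij}$ is a centred $\sqrt2$-Lipschitz function of $y$. By Theorem~\ref{thm:gauss}(a), $\EE(\xi_{ij})_+=\frac12\EE|\xi_{ij}|\le1/\sqrt2$. By Markov's inequality, the closed set $G=\{y:b_{il}(0)\le\sqrt2\}$ has Gaussian measure at least $1/2$.

Fix $y$. Let $y'$ be a nearest point of $G$ and $D=\|y-y'\|_2$, so that $\sum_j\eta_j^2=D^2$. The set $J=\{j\in\CC_l:\xi_{ij}(y)>u\}$ does not contain $i$. Hence, by the Cauchy--Schwarz inequality,
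\[
\sum_{j\in J}(\eta_i+\eta_j)=|J|\eta_i+\sum_{j\in J}\eta_j\le\sqrt{|J|^2+|J|}\;D\le\Big(|J|+\frac12\Big)D .
\]
Using \eqref{eq:standard} and $y'\in G$, we get
\[
n_l\,b_{il}(u)=\sum_{j\in J}\big(\xi_{ij}(y)-u\big)\le\sqrt2\,n_l+|J|(D-u)+\frac D2 .
\]
Thus $b_{il}(u)\le\sqrt2+(D-u)_++D/(2m)$, and so $T_{il}(u)\le\frac32(D-u)_+$. Theorem~\ref{thm:gauss}(b) gives $\PP(D>h)\le\bar\Phi(h)$ for $h\ge0$. Both claims now follow from \eqref{eq:tails}, since $\frac32(2\pi)^{-1/2}<0.6$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

There are four steps. Step 1 separates row averages from a doubly centred remainder, as in \cite{FC17,GiV}. Step 3 starts from the comparison with $\bar Z$ used in \cite{GV,CDF}, and truncates the noise in the spirit of the reference matrix of \cite{SSH}. The gain comes from applying the separation to the truncated noise, which is nonnegative and mostly zero.

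Throughout, $u=U+z$ and $v=V+2z$. For $Z\in\Mopt$, put
\[
W_{ij}=|Z_{ij}-\bar Z_{ij}|,\qquad r_{il}=\sum_{j\in\CC_l}W_{ij}\le n_l,\qquad\delta=\tfrac12\|Z-\bar Z\|_1 .
\]
The entries of $Z$ lie in $[0,1]$ and have the same sum as those of $\bar Z$. Therefore
\begin{equation}\label{eq:balance}
\sum_{\In}W_{ij}=\sum_{\Out}W_{ij}=\delta .
\end{equation}

\subsubsection{Step 1}
We bound the entries of $W$ by its row sums. Write $Z_{ij}=\langle w_i,w_j\rangle$ with unit vectors $w_i$. Let $c_k=n_k^{-1}\sum_{i\in\CC_k}w_i$ and $\zeta_i=w_i-c_{k_i}$.

For $i\in\CC_k$, the bound $\|c_k\|\le1$ gives $\|\zeta_i\|^2\le2-2\langle w_i,c_k\rangle=2r_{ik}/n_k$. So, for $i,j\in\CC_k$,
\begin{equation}\label{eq:Win}
W_{ij}=\tfrac12\|\zeta_i-\zeta_j\|^2\le\|\zeta_i\|^2+\|\zeta_j\|^2\le\frac{2(r_{ik}+r_{jk})}{n_k}.
\end{equation}
For $i\in\CC_k$ and $j\in\CC_l$ with $k\ne l$, we have
\[
\langle\zeta_i,\zeta_j\rangle=Z_{ij}-\frac{r_{il}}{n_l}-\frac{r_{jk}}{n_k}+\langle c_k,c_l\rangle .
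\]
The last term is nonnegative because $Z\ge0$. Hence
\begin{equation}\label{eq:Wout}
W_{ij}\le\frac{r_{il}}{n_l}+\frac{r_{jk}}{n_k}+\|\zeta_i\|\,\|\zeta_j\| .
\end{equation}
Finally,
\begin{equation}\label{eq:zeta}
\sum_in_{k_i}\|\zeta_i\|^2=\sum_kn_k^2(1-\|c_k\|^2)=\sum_{\In}W_{ij}=\delta .
\end{equation}

\subsubsection{Step 2}
Let $(\xi_{ij})$ be any standard array. We bound
\[
N(Z)=\sum_{\In}(\xi_{ij}-u)_+W_{ij}+\sum_{\Out}(\xi_{ij}-v)_+W_{ij}
\]
in terms of the following random variables, which do not depend on $Z$:
\begin{align*}
R_1&=4\sum_in_{k_i}T_{ik_i}(u),&R_2&=2\sum_i\sum_{l\ne k_i}n_lT_{il}(v),\\
R_3&=\sum_{\Out}(\xi_{ij}-v)_+,&\Lambda&=\Big(\sum_{\Out}\frac{(\xi_{ij}-v)_+^2}{n_{k_i}n_{k_j}}\Big)^{1/2}.
\end{align*}
By \eqref{eq:Win}, symmetry and \eqref{eq:balance},
\[
\sum_{\In}(\xi_{ij}-u)_+W_{ij}\le4\sum_ib_{ik_i}(u)\,r_{ik_i}\le\Big(4\sqrt2+\frac{2u}m\Big)\delta+R_1 .
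\]
The Cauchy--Schwarz inequality and \eqref{eq:zeta} give $\sum_{\Out}(\xi_{ij}-v)_+\|\zeta_i\|\|\zeta_j\|\le\Lambda\delta$. With \eqref{eq:Wout}, this yields
\[
\sum_{\Out}(\xi_{ij}-v)_+W_{ij}\le2\sum_i\sum_{l\ne k_i}b_{il}(v)\,r_{il}+\Lambda\delta\le\Big(2\sqrt2+\frac vm+\Lambda\Big)\delta+R_2 .
\]
The left-hand side is also at most $R_3$.

If $\varepsilon>1/K$, let $R=R_1+R_3$ and let $\Omega$ be the sure event. If $\varepsilon\le1/K$, let $R=R_1+R_2$ and $\Omega=\{\Lambda\le3\}$. Since $6\sqrt2+3<11.5$, in both cases we have on $\Omega$
\begin{equation}\label{eq:noise}
N(Z)\le\Big(11.5+\frac{2(u+v)}m\Big)\delta+R\qquad\text{for all }Z\in\Mopt .
\end{equation}

\subsubsection{Step 3}
We now use optimality. Take $\xi_{ij}=(\bar A_{ij}-A_{ij})/(\ell\sigma)$ on $\In$ and $\xi_{ij}=(A_{ij}-\bar A_{ij})/(\ell\sigma)$ on $\Out$. This array is standard. With $p'=p-\ell\sigma u$ and $q'=q+\ell\sigma v$, we have
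\begin{equation}\label{eq:sandwich}
A_{ij}\ge p'-\ell\sigma(\xi_{ij}-u)_+\ \text{ on }\In,\qquad A_{ij}\le q'+\ell\sigma(\xi_{ij}-v)_+\ \text{ on }\Out,
\end{equation}
and assumption \eqref{eq:cond} reads
\begin{equation}\label{eq:gap}
\frac{p'-q'}{\ell\sigma}\ge20+\frac{2(u+v)}m .
\end{equation}
For $Z=\widehat Z$, the inequality $\langle A,\widehat Z-\bar Z\rangle\ge0$ means that $\sum_{\In}A_{ij}W_{ij}\le\sum_{\Out}A_{ij}W_{ij}$. By \eqref{eq:balance} and \eqref{eq:sandwich}, it implies $(p'-q')\delta\le\ell\sigma N(\widehat Z)$. Together with \eqref{eq:noise} and \eqref{eq:gap}, this gives $8.5\,\delta\le R$ on $\Omega$. In other words,
\begin{equation}\label{eq:key}
\err\le R/4.25\qquad\text{on }\Omega .
\end{equation}

\subsubsection{Step 4}
It remains to control $R$ and $\Omega$. Theorem~\ref{thm:gauss}(a) gives $\PP(\xi_{ij}>v+h)\le e^{-v^2/4}e^{-h^2/4}$ for $h\ge0$. Integrating,
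\[
\EE(\xi_{ij}-v)_+\le\sqrt\pi\,e^{-v^2/4},\qquad\EE(\xi_{ij}-v)_+^2\le4e^{-v^2/4}.
\]
With Proposition~\ref{prop:row} and $n^2\le K\lambda_0$, we obtain
\[
\EE R_1\le2.4\,\lambda_0e^{-u^2/2},\qquad\EE R_2\le1.2\,K\lambda_0e^{-v^2/2},\qquad\EE R_3\le1.8\,K\lambda_0e^{-v^2/4}.
\]
We have $e^{-U^2/2}=\varepsilon$ and $Ke^{-V^2/2}\le\varepsilon$. If $\varepsilon>1/K$, we also have $Ke^{-V^2/4}=\varepsilon$. So in both cases
\begin{equation}\label{eq:ER}
\EE R\le4.2\,\varepsilon\lambda_0e^{-z^2/2}.
\end{equation}

If $\varepsilon\le1/K$, then $V^2\ge8\log K$, so that $\EE\Lambda^2\le4K^2e^{-v^2/4}\le4e^{-z^2}$. In particular $\EE\Lambda\le2$. Moreover,
\[
|\Lambda(y)-\Lambda(y')|^2\le\sum_{i,j}\frac{2\eta_i^2+2\eta_j^2}{n_{k_i}n_{k_j}}\le\frac{4K}m\|y-y'\|_2^2 .
\]
Markov's inequality and Theorem~\ref{thm:gauss}(a) therefore give
\begin{equation}\label{eq:Omega}
\PP(\Omega^c)\le\min\big\{e^{-z^2},\,e^{-m/(8K)}\big\}.
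\end{equation}

Assertion (i) follows from \eqref{eq:key}, \eqref{eq:ER}, \eqref{eq:Omega} and Markov's inequality.

For (ii), note that $|R(y)-R(y')|\le4\sum_{i\ne j}(\eta_i+\eta_j)\le8n^{3/2}\|y-y'\|_2$. Thus $R/4.25$ is $2n^{3/2}$-Lipschitz and has mean at most $\varepsilon\lambda_0$. We conclude by Theorem~\ref{thm:gauss}(a), \eqref{eq:key} and \eqref{eq:Omega}.

For (iii), we have $\varepsilon=1/n\le1/K$, so $R=R_1+R_2$. Proposition~\ref{prop:row} and a union bound give
\[
\PP(R>0)\le\frac n2e^{-u^2/2}+\frac{nK}2e^{-v^2/2}\le e^{-z^2/2}.
\]
On $\Omega\cap\{R=0\}$, every solution equals $\bar Z$ by \eqref{eq:key}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We exhibit a feasible matrix whose objective value is well above that of $\bar Z$. Objective gain and matrix error are also studied together in \cite{GFL}, for the block model.

Here $V\ge U\ge10$, $\varepsilon n\ge1$ and $\lambda_0=nm$. In this proof $u=U-6$, and $v\in[1,V]$ is defined below. We take $\ell=\sigma=1$ and use affinities with values in $[-v,u]$. Mapping this interval onto $[0,1]$ by an increasing affine function changes neither $s$ nor the solutions of \eqref{eq:SDP}.

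Two elementary facts will be used. For $w\ge2$,
\begin{equation}\label{eq:lowtail}
\bar\Phi(w-2)\ge\varphi(w-1)\ge\tfrac15e^{w}e^{-w^2/2}.
\end{equation}
By Chebyshev's inequality, a binomial variable with mean $\nu$ is at least $\nu/2$ with probability at least $1-4/\nu$.

\subsubsection{Step 1}
We define two random matrices through their off-diagonal entries, the only ones that matter. Let $g_i$ and $g_{il}$ be independent standard normal variables. Call a cluster \emph{noisy} if, inside it,
\[
A_{ij}=\max\{u-|g_i-g_j|,\,-1\}.
\]

\emph{Case 1: $\varepsilon>K^{-3}$.} Let $\omega\in\{1,1/\sqrt2\}$ and $v=\omega(V-4)-1$. All clusters are noisy, and on $\Out$
\[
A_{ij}=\min\{\omega(g_i+g_j)_+-v,\,1\}.
\]

\emph{Case 2: $\varepsilon\le K^{-3}$.} Let $\omega=1$ and $v=V-3$. There are $\lceil K/2\rceil$ noisy clusters. The others are called \emph{flat}, and $A_{ij}=u$ inside them. If $i$ is in a flat cluster and $j$ is in a noisy cluster $\CC_l$, then
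\[
A_{ij}=A_{ji}=\min\{(g_{il})_+-v,\,1\}.
\]
All other entries on $\Out$ equal $-v$.

In both cases $p\ge u-2/\sqrt\pi$ and $q\le-v+1/\sqrt\pi$. Since $u+v\ge U+\omega V-11$,
\begin{equation}\label{eq:lowgap}
p-q>U+\omega V-13 .
\end{equation}

\subsubsection{Step 2}
We realize these matrices in the model \eqref{eq:model}, either exactly or as limits in distribution when an integer $M$ tends to infinity with $n$ fixed.

\emph{Case 1 with $\omega=1$.} Take $x_i=(k_i(u+v),g_i)\in\RR^2$. These points lie on a union $L$ of parallel lines at mutual distance at least $u+v$. The formulas of Step 1 define a symmetric function $a_0:L\times L\to[-v,u]$ that is $1$-Lipschitz in each variable. Extend it by
\[
a(x,x')=\inf_{w,w'\in L}\big\{a_0(w,w')+\|x-w\|_2+\|x'-w'\|_2\big\},
\]
and truncate the result to $[-v,u]$. This realization is exact.

The next two constructions are radial. In both, $f(h)=\max\{u-h,-1\}$ on $[0,M/2]$, and $f$ is interpolated linearly on the intervals where it is not specified. It is $1$-Lipschitz for large $M$.

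\emph{Case 1 with $\omega=1/\sqrt2$.} Take $x_i=(M+g_i)\be_{k_i}$, where $(\be_k)$ is the canonical basis of $\RR^K$. The distances are $|g_i-g_j|$ on $\In$ and $\sqrt2M+\omega(g_i+g_j)+o(1)$ on $\Out$. It suffices to put $f(h)=\min\{(h-\sqrt2M)_+-v,1\}$ for $h\ge M$.

\emph{Case 2.} Let $\be_0,\dots,\be_{M^2}$ be orthonormal. Take
\[
x_i=kM^2\be_0+\sum_{r=1}^{M^2}g_{ir}\be_r\ \text{ in a flat cluster }\CC_k,\qquad
x_j=-M^5\be_l+g_j\be_0\ \text{ in a noisy cluster }\CC_l .
\]
Inside a noisy cluster the distances are $|g_i-g_j|$. Between two noisy clusters they are at least $\sqrt2M^5$. With probability tending to one, they lie in $[M,2M]$ inside a flat cluster and in $[M^2,M^5]$ between two flat clusters. For $i$ flat and $j\in\CC_l$ noisy, the squared distance is $(M^5+g_{il})^2+O_P(M^4)$, so the distance is $M^5+g_{il}+o_P(1)$. It suffices to put
\[
f(h)=\begin{cases}u&\text{on }[M,2M],\\ \min\{(h-M^5)_+-v,1\}&\text{on }[M^2,1.1M^5],\\ -v&\text{on }[1.2M^5,\infty).\end{cases}
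\]

Now define, for any matrix $A$,
\[
\Gamma(A)=\max_{Z\in\Mopt}\langle A,Z-\bar Z\rangle,\qquad\kappa(A)=\max\big\{1,\ \max_{\In}(-A_{ij}),\ \max_{\Out}A_{ij}\big\}.
\]
Every solution satisfies $\Gamma(A)\le\kappa(A)\err$. Both functions are continuous, so the set $\{\Gamma>\varepsilon\lambda_0\kappa\}$ is open. The entries are bounded, so their means converge and \eqref{eq:lowgap} holds for large $M$. The matrices of Step 1 have $\kappa=1$. By the portmanteau theorem, it is therefore enough to prove, for these matrices, that
\begin{equation}\label{eq:goal}
\PP\big(\Gamma(A)>\varepsilon\lambda_0\big)\ge0.8 .
\end{equation}

\subsubsection{Step 3}
We construct a matrix $Z^-$ with too little mass. Let $I$ be the set of points of noisy clusters with $g_i\ge U-2=u+4$. By \eqref{eq:lowtail}, $\nu=\EE|I|\ge\varepsilon ne^U/10$. For $i\in I$ and $(i,j)\in\In$, we have $A_{ij}\le-1+(g_j-3)_+$. Put
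\[
H=\sum_{i\in I}\ \sum_{j:(i,j)\in\In}(g_j-3)_+ .
\]
By independence and \eqref{eq:tails}, $\EE H\le\nu(m-1)\varphi(3)$. So, with probability at least $1-40e^{-U}-8\varphi(3)\ge0.96$, we have both $|I|\ge\nu/2$ and $H\le\nu(m-1)/8$.

Let $Z^-$ be the cluster matrix obtained by turning the points of $I$ into singletons. Its mass deficit $D^-=\lambda_0-\langle Z^-,1_{n\times n}\rangle$ is the number of pairs of $\In$ that meet $I$. On the above event,
\[
D^-\ge|I|(m-1)\ge\max\{4H,\ \nu m/4\}.
\]
Consequently,
\begin{equation}\label{eq:minus}
\langle A,Z^--\bar Z\rangle\ge D^--2H\ge\frac{D^-}2,\qquad D^-\ge\frac{e^U}{40}\,\varepsilon\lambda_0>4\varepsilon\lambda_0 .
\end{equation}

\subsubsection{Step 4}
With probability at least $0.9$, we construct a positive semidefinite matrix $Z^+\ge0$ with unit diagonal such that
\begin{equation}\label{eq:plus}
\langle A,Z^+-\bar Z\rangle\ge0,\qquad D^+:=\langle Z^+,1_{n\times n}\rangle-\lambda_0>4\varepsilon\lambda_0 .
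\end{equation}

\emph{Case 1.} Let $J=\{i:g_i\ge V/2-2\}$, so that $A_{ij}=1$ on $\Out\cap(J\times J)$. In this case $Ke^{-V^2/8}=\max\{1,\sqrt{\varepsilon K}\}$. By \eqref{eq:lowtail},
\[
\EE|J|\ge\tfrac15e^{V/2}\,m\max\{1,\sqrt{\varepsilon K}\}\ge59 .
\]
Since $V\ge10$, we have $e^{V/2}/10\ge2V-11\ge\max\{6,2u+1\}$. So, with probability at least $0.9$,
\[
|J|\ge\max\{6,2u+1\}\;m\,\max\{1,\sqrt{\varepsilon K}\}.
\]
Let $Z^+$ be the cluster matrix obtained by moving the points of $J$ into one new cluster. This creates at least $|J|(|J|-m)$ pairs, all of affinity $1$. It destroys at most $2|J|m$ pairs, all of affinity at most $u$. Hence
\[
\langle A,Z^+-\bar Z\rangle\ge|J|\big(|J|-(2u+1)m\big)\ge0,\qquad D^+\ge|J|(|J|-3m)\ge\frac{|J|^2}2\ge18\,\varepsilon\lambda_0 .
\]

\emph{Case 2.} Here $\varepsilon K\le(\varepsilon/K)^{1/2}=e^{-V^2/4}\le e^{-V}$. Let $J$ be the set of points $i$ of flat clusters for which there is a noisy cluster $l(i)$ with $g_{i\,l(i)}\ge V-2=v+1$. By \eqref{eq:lowtail}, $\PP(g_{il}\ge V-2)\ge\varepsilon e^V/(5K)$. So the points of flat clusters belong to $J$ independently, each with probability at least
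\[
1-\exp(-\varepsilon e^V/10)\ge\varepsilon e^V/20 .
\]
There are at least $n/3$ such points. Hence $|J|\ge\varepsilon ne^V/120$ with probability at least $1-240e^{-V}\ge0.9$. Since $m\ge\varepsilon ne^V$, we may discard points of $J$ so that
\[
\varepsilon ne^V/120\le|J|\le m .
\]
Let $\theta=1/(2V)$, and let $Z^+$ be the Gram matrix of the unit vectors
\[
w_i=\sqrt{1-\theta^2}\,\be_{k_i}+\theta\,\be_{l(i)}\quad(i\in J),\qquad w_i=\be_{k_i}\quad(i\notin J).
\]
Consider the $2|J|m$ entries $(i,j)$ and $(j,i)$ with $i\in J$ and $j\in\CC_{l(i)}$. They increase from $0$ to $\theta$ and have affinity $1$. Any other entry that changes is a pair of $\In$ meeting $J$ or a pair in $J\times J$. There are at most $3|J|m$ of these. Each changes by at most $\theta^2$ and has $|A_{ij}|\le V$. Hence
\[
\langle A,Z^+-\bar Z\rangle\ge|J|m\theta(2-3V\theta)\ge0,\qquad D^+\ge|J|m\theta(2-3\theta)\ge\frac{e^V}{240V}\,\varepsilon\lambda_0>4\varepsilon\lambda_0 .
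\]

\subsubsection{Step 5}
With probability at least $0.86$, both \eqref{eq:minus} and \eqref{eq:plus} hold. The matrix
\[
Z=\frac{D^+Z^-+D^-Z^+}{D^++D^-}
\]
then has mass $\lambda_0$ and belongs to $\Mopt$. Thus
\[
\Gamma(A)\ge\frac{D^+D^-}{2(D^++D^-)}\ge\frac{\min\{D^+,D^-\}}4>\varepsilon\lambda_0 ,
\]
which proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor:exp}}

(i) Let $\sqrt{28\log K}\le s'<s-20$, and choose $\varepsilon$ so that $U=s'/2-(\log K)/s'$. Then $U^2\ge6\log K$, that is, $\varepsilon\le K^{-3}$. Hence $V=s'/2+(\log K)/s'$ and $S(\varepsilon,K)=s'$. Moreover $\varepsilon\le\sqrt Ke^{-s'^2/8}$. For large $m$, \eqref{eq:cond} holds with $z=0$. By Theorem~\ref{thm:upper}(ii) and the Borel--Cantelli lemma, the upper limit is almost surely at most $\varepsilon+Kt$, for each $t>0$. Let $t\to0$ and $s'\to s-20$.

(ii) Fix $\theta\in(0,1)$, and take $U=(1-\theta)s/2$ and $z=\sqrt s$. By \eqref{eq:Vbounds}, $S(\varepsilon,K)=(1-\theta+o(1))s$, so \eqref{eq:cond} eventually holds. Apply Theorem~\ref{thm:upper}(i) and let $\theta$ tend to $0$ slowly. \qed

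\subsection{Proof of Proposition \ref{prop:info}}

We have $\ell=1/\Delta$, $p\ge1-2/(\sqrt\pi\Delta)$ and $q\le1/(\sqrt\pi\Delta)$. Hence $s\ge\Delta-2$.

Group the clusters into $\lfloor K/2\rfloor\ge K/3$ disjoint pairs of neighbours. The minimum of the two densities of a pair has mass $\alpha=2\bar\Phi(\Delta/2)\le1/3$. A point of either cluster can thus be generated as follows. With probability $\alpha$ it is declared \emph{ambiguous} and drawn from the normalized minimum. Otherwise it is drawn from the normalized remainder of its own density.

Reveal to the estimator the set of ambiguous points of each pair, and the labels of all other points. Consider one pair. The numbers $N_1,N_2$ of ambiguous points in its two clusters are binomial with parameters $(m,\alpha)$. Given the data and the revealed information, the labels of these points are uniformly distributed subject to these counts. So, if $i$ is an ambiguous and $j$ an unambiguous point of the pair, the conditional mean of $|\widetilde Z_{ij}-\bar Z_{ij}|$ is at least $\min\{N_1,N_2\}/(N_1+N_2)$. The same holds for the entry $(j,i)$. The pair therefore contributes at least
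\[
2\,\EE\big[\min\{N_1,N_2\}(2m-N_1-N_2)\big]=\big(4\alpha(1-\alpha)+o(1)\big)m^2
\]
to $\EE\|\widetilde Z-\bar Z\|_1$. The lower limit is thus at least $\frac43\alpha(1-\alpha)\ge\bar\Phi(\Delta/2)\ge\bar\Phi(s/2+1)$. \qed

\subsection{Proof of Proposition \ref{prop:avg}}

Use the notation of the proof of Theorem~\ref{thm:upper}, with $Z=\widehat Z$. Let $\chi_{ij}=\ell\sigma\xi_{ij}$ and $\theta=(p-q)/4$. Optimality and \eqref{eq:balance} give
\[
4\theta\delta\le\sum_{i\ne j}\chi_{ij}W_{ij}\le2\theta\delta+\sum_{i\ne j}(\chi_{ij}-\theta)_+ .
\]
Hence $\err\le F:=\theta^{-1}\sum_{i\ne j}(\chi_{ij}-\theta)_+$.

Put $\sigma_i^2=\rho(\Sigma_{k_i})$. Then $|\chi_{ij}(y)-\chi_{ij}(y')|\le\ell(\sigma_i\eta_i+\sigma_j\eta_j)$, so $\EE\chi_{ij}^2\le\ell^2(\sigma_i^2+\sigma_j^2)$. Since $(\chi-\theta)_+\le\chi^2/(4\theta)$, we get $\EE F\le8n^2/\bar s^2$. As in \cite{CDF}, the Cauchy--Schwarz inequality shows that $F$ is Lipschitz with constant $2\ell\bar\sigma n^{3/2}/\theta=8n^{3/2}/\bar s$. Theorem~\ref{thm:gauss}(a) completes the proof. \qed

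\section{Explicit bounds for decreasing affinity functions}\label{sec:explicit}

The affinity functions used in practice are decreasing. For these, condition \eqref{eq:cond} can be replaced by a condition on the expected distances
\[
d_{\rm in}=\max_{\In}\EE\|x_i-x_j\|_2,\qquad d_{\rm out}=\min_{\Out}\EE\|x_i-x_j\|_2 .
\]

\begin{theorem}\label{thm:mono}
Let the affinity be radial, with $f$ nonincreasing and $\ell$-Lipschitz. Let $\varepsilon\in(0,1]$, $z\ge0$, $u=U+z$ and $v=V+2z$. Put $h_1=d_{\rm in}+\sigma u$ and $h_2=d_{\rm out}-\sigma v$. If $h_1<h_2$ and
\begin{equation}\label{eq:mono}
f(h_1)-f(h_2)\ge\ell\sigma\Big(20+\frac{2(u+v)}m\Big),
\end{equation}
then conclusions (i)--(iii) of Theorem~\ref{thm:upper} hold.
\end{theorem}

\begin{proof}
Let $\xi_{ij}=(\|x_i-x_j\|_2-\EE\|x_i-x_j\|_2)/\sigma$ on $\In$, and take the opposite sign on $\Out$. This array is standard. We have $\|x_i-x_j\|_2\le h_1+\sigma(\xi_{ij}-u)_+$ on $\In$ and $\|x_i-x_j\|_2\ge h_2-\sigma(\xi_{ij}-v)_+$ on $\Out$. Hence \eqref{eq:sandwich} and \eqref{eq:gap} hold with $p'=f(h_1)$ and $q'=f(h_2)$. The proof of Theorem~\ref{thm:upper} uses nothing else about $A$.
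\end{proof}

Let $\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|_2$. The next result covers the Gaussian affinity $f(h)=e^{-(h/h_0)^2}$. The bandwidth $h_0$ only needs to have the right order of magnitude.

\begin{corollary}\label{cor:bayes}
Let $f(h)=F(h/h_0)$, where $F:[0,\infty)\to[0,1]$ is a fixed, Lipschitz, strictly decreasing function. Consider a sequence of models in which $h_0/\Delta$ stays in a compact subset of $(0,\infty)$ and
\[
m\to\infty,\qquad\max_k\mathrm{Tr}(\Sigma_k)+\sigma^2\log K=o(\Delta^2).
\]
Then, with probability tending to one,
\[
\lambda_0^{-1}\err\le\exp\Big(-(1-o(1))\frac{\Delta^2}{8\sigma^2}\Big).
\]
If moreover $\Delta^2\ge(8+c)\sigma^2\log n$ for a fixed $c>0$, then $\widehat Z=\bar Z$ with probability tending to one.
\end{corollary}

\begin{proof}
Jensen's inequality gives $d_{\rm out}\ge\Delta$ and $d_{\rm in}^2\le2\max_k\mathrm{Tr}(\Sigma_k)=o(\Delta^2)$. Fix $\theta\in(0,1)$. Take $z=\sqrt{\Delta/\sigma}$, which tends to infinity, and any $\varepsilon$ such that $U\le(1-\theta)\Delta/(2\sigma)$. By \eqref{eq:Vbounds},
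\[
h_1\le(1-\theta+o(1))\Delta/2,\qquad h_2\ge(1+\theta-o(1))\Delta/2 .
\]
By strict monotonicity and compactness, the left-hand side of \eqref{eq:mono} stays bounded away from zero. Since $\ell=O(1/\Delta)$, the right-hand side is $O(\sigma/\Delta+1/m)=o(1)$. So Theorem~\ref{thm:mono} eventually applies. For the first claim, take $U=(1-\theta)\Delta/(2\sigma)$ and let $\theta$ tend to $0$ slowly. For the second, take $\varepsilon=1/n$ and $1-\theta=\sqrt{8/(8+c)}$.
\end{proof}

For two isotropic clusters of equal size, $\Delta^2/(8\sigma^2)$ is the exponent of the Bayes error $\bar\Phi(\Delta/(2\sigma))$. The value $8\sigma^2\log n$ is the information-theoretic cutoff of \cite{CY21} in low dimension. Corollary~\ref{cor:bayes} reaches it for $d=o(\log n)$ and $K=n^{o(1)}$, with no balance condition.

\begin{remark}
Let $\Sigma_k=\sigma^2I_d$ with $d$ arbitrary. Then $d_{\rm in}^2\le2d\sigma^2$, and Theorem~\ref{thm:gauss}(a) gives $d_{\rm out}^2\ge\Delta^2+2(d-1)\sigma^2$. Take $f(h)=(1-h/h_0)_+$ with $h_0\ge d_{\rm out}$, and let $B$ be the right-hand side of \eqref{eq:cond}. Theorem~\ref{thm:mono} applies when $d_{\rm out}-d_{\rm in}\ge\sigma B$, hence when
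\[
\Delta^2/\sigma^2\ge2+B^2+2B\sqrt{2d}.
\]
For fixed $\varepsilon$ and $z$, this is of order $\log K+\sqrt{d\log K}$, a scaling in $d$ familiar from distance based methods \cite{AK}. It is $o(K)$ as long as $d=o(K^2/\log K)$.
\end{remark}

\section{Computing the actual clustering}\label{sec:embed}

The control of the eigenspaces of $\widehat Z$ was left open in \cite{CDF}. With the bounds above, it follows from the standard perturbation argument of \cite{LR,YS}.

Let $\widehat Y\in\RR^{n\times K}$ contain $K$ leading orthonormal eigenvectors of $\widehat Z$. Its rows are the embedded data. Let $Q$ be an $\alpha$-approximate $K$-means solution, with $\alpha\ge1$. This means that $Q$ has at most $K$ distinct rows, and that $\|Q-\widehat Y\|_F^2$ is within a factor $\alpha$ of the minimum over such matrices. Indices with equal rows of $Q$ form the estimated clusters.

\begin{proposition}\label{prop:embed}
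Let $n_{\max}=\max_kn_k$. If $\err\le\varepsilon\lambda_0$, then, up to a permutation of the labels, the proportion of misclassified points is at most $128\,\alpha\,(n_{\max}/m)^2\varepsilon$.
\end{proposition}

\begin{proof}
The nonzero eigenvalues of $\bar Z$ are $n_1,\dots,n_K$. The corresponding eigenvector matrix $\bar Y$ has rows $\be_{k_i}/\sqrt{n_{k_i}}$. Since $\|\widehat Z-\bar Z\|_F^2\le\err$, Theorem~\ref{thm:DK} gives an orthogonal matrix $O$ with $\|\widehat Y-\bar YO\|_F^2\le8\varepsilon\lambda_0/m^2$. As $\bar YO$ has $K$ distinct rows, the triangle inequality gives $\|Q-\bar YO\|_F^2\le32\alpha\varepsilon\lambda_0/m^2$.

Let $B_k$ be the open ball of radius $(2n_k)^{-1/2}$ centred at the row of $\bar YO$ that belongs to $\CC_k$. These balls are disjoint. Call $i$ \emph{bad} if row $i$ of $Q$ is not in $B_{k_i}$. Then
\[
\beta:=\sum_{i\text{ bad}}\frac1{n_{k_i}}\le\frac{64\alpha\varepsilon\lambda_0}{m^2}.
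\]
There are at most $\beta n_{\max}$ bad points, and at most $\beta$ balls contain no row of $Q$. Since $Q$ has at most $K$ distinct rows, at most $\beta$ balls contain two or more distinct rows. Match each cluster whose ball contains exactly one distinct row with that row. At most $2\beta n_{\max}$ points are then misclassified. We conclude with $\lambda_0\le n\,n_{\max}$.
\end{proof}

Thus the exponents of Corollaries~\ref{cor:exp}(ii) and~\ref{cor:bayes} also hold for the misclassification rate of the embedding, provided that $\alpha$ is bounded and $\log(n_{\max}/m)$ is negligible compared with the exponent.

\section{Conclusions}

We have determined, up to an additive constant, the signal-to-noise ratio that the program \eqref{eq:SDP} needs in the worst case over Lipschitz affinities and Gaussian clusters. The requirement $s\gtrsim K/\varepsilon$ that follows from \eqref{eq:CDF} is replaced by the explicit threshold $S(\varepsilon,K)$, of order $\sqrt{\log(K/\varepsilon)}$.

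Some questions remain open. Within the smaller class of radial affinities, our bounds match for $\varepsilon\le K^{-3}$, but they leave a factor $\sqrt2$ on the term $V$ for larger $\varepsilon$. The radial examples of Theorem~\ref{thm:lower} use non-monotone functions $f$, and a particular affinity can do better than the worst case. Finally, we have not studied the estimation of $\lambda_0$.

\appendix

\section{Concentration inequalities}

The following statements are the Gaussian Poincar\'e, concentration and isoperimetric inequalities; see \cite[Chapters 3, 5 and 10]{BLM}.

\begin{theorem}\label{thm:gauss}
Let $y$ be a standard Gaussian vector in a Euclidean space, and let $h\ge0$.
\begin{itemize}
\item[(a)] If $F$ is $L$-Lipschitz, then $\mathrm{Var}\,F(y)\le L^2$ and $\PP(F(y)>\EE F(y)+h)\le e^{-h^2/(2L^2)}$.
\item[(b)] If $G$ is closed and $\PP(y\in G)\ge1/2$, then $\PP(\mathrm{dist}(y,G)>h)\le\bar\Phi(h)$.
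\end{itemize}
\end{theorem}

We also use the elementary bounds
\begin{equation}\label{eq:tails}
\bar\Phi(h)\le\tfrac12e^{-h^2/2},\qquad\int_h^\infty\bar\Phi(t)\,dt=\varphi(h)-h\bar\Phi(h)\le\varphi(h),\qquad h\ge0 .
\end{equation}

\section{The Davis--Kahan inequality}

\begin{theorem}[{\cite[Theorem 2]{YWS}}]\label{thm:DK}
Let $B$ and $\widehat B$ be symmetric $n\times n$ matrices. Let $Y,\widehat Y\in\RR^{n\times K}$ contain orthonormal eigenvectors for their $K$ largest eigenvalues. If $\gamma=\lambda_K(B)-\lambda_{K+1}(B)>0$, there is an orthogonal matrix $O$ such that $\|\widehat Y-YO\|_F\le2^{3/2}\|\widehat B-B\|_F/\gamma$.
\end{theorem}

\end{document}
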